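\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb, amsfonts, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf The Information Flow of Covert Attacks on Watermarked\\ Control Systems with a Secret Actuator Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weerakkody, Sinopoli, Kar and Datta measure an attack by its information flow, a Kullback-Leibler (KL) divergence rate, and show that a physical watermark draws at least an explicit amount $\epsilon$ from a replay attack. This guarantee fails against a covert attacker, who injects an input and subtracts its response from the live measurements. We determine how much of it is recovered by concealing one fixed real number, the actuator gain. The setting is a linear Gaussian plant with a steady state Kalman filter, a stable controller and a nondegenerate IID Gaussian watermark. The attacker reads and rewrites every sensor but cannot read the control inputs. For the injection $\lambda^k g$ with real $|\lambda|>1$, we find the exact answer $V$ as the value of a convex interpolation problem. Every causal forgery generates flow at least $V$ for almost every gain, and randomized linear forgeries approach $V$ for all gains. If the growing mode reaches the residue then $0<V\le\epsilon$, with a closed form for first order plants. For general injections we identify the quantity that governs detection, which we call exposure. One fixed detector reveals, for almost every gain, any adaptive attack whose exposure grows at a prescribed linear rate. A deterministic injection can be masked with vanishing flow on a set of gains of positive measure if and only if its exposure is sublinear.
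\end{abstract}

\section{Introduction}
A networked controller knows its plant only through channels that an adversary may alter. Weerakkody, Sinopoli, Kar and Datta \cite{WSKD} proposed to quantify the trace left by such an adversary as an information flow, the KL divergence per step between the outputs under attack and the normal outputs. The relation of this quantity to detection errors is developed in \cite{Bai}. In the framework of \cite{WSKD}, a defender can force a flow by changing either the control policy or the system. The main example is physical watermarking \cite{Mo2009,Mo2014}, which forces a replay attack to generate a flow of at least $\epsilon=\frac12\tr(\cP^{-1}C\Sigma C^\top)$. The notation is recalled in section \ref{sec:system}.

We ask how far this bound extends beyond replay. Divergences have since been computed for other attacks that substitute a false measurement sequence \cite{Naha}, and dynamic watermarking tests limit the power of undetected sensor distortions in several classes of systems \cite{SK,Hespanhol}. The covert attack \cite{Smith} escapes such guarantees. Its injection is removed from the live measurements, so the watermark arrives intact and the flow is zero. The usual remedy is to deny the attacker an exact model, by perturbing the system \cite{Teixeira}, modulating the inputs \cite{Hoehn}, or continually redrawing secret parameters \cite{Griffioen}. A secret that stays fixed appears weak, since the attacker can identify it \cite{Khojasteh,Rangi,Mattos}. An exponentially growing injection even identifies it exponentially fast.

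We show that a fixed secret nevertheless produces a permanent flow when it is combined with a watermark. The secret is a scalar actuator gain in an arbitrarily short interval, and it costs nothing in normal operation. The attacker's estimation error shrinks at exactly the rate at which the injection grows. As a result, he can never separate the most recent part of the watermark from his own signal. Neither the gain nor the watermark forces any flow alone.

First, in section \ref{sec:exact}, we compute the least flow $V$ of the injection $\lambda^kg$, for real $|\lambda|>1$. The lower bound applies to every causal forgery of the sensors, including nonlinear and randomized ones, outside a set of gains whose measure is exponentially small in the horizon. For a first order plant with controller pole $\cA$, and an injection that reaches the residue,
\begin{equation}\label{eq:scalar}
V=\epsilon\,\frac{(1-\cA^2)(\lambda^2-1)}{(\lambda-\cA)^2}.
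\end{equation}
For every plant $V\le\epsilon$, and \eqref{eq:scalar} gives equality when $\cA\lambda=1$.

Next, in section \ref{sec:active}, we let the injection depend on the measurements in any causal way. We define its exposure and give one detector for all such attacks. Exposure $\eta$ per step forces a flow of at least a constant times $\eta^2$, for almost every gain.

Finally, in section \ref{sec:stealthy}, we show where these guarantees stop. Deterministic injections with sublinear exposure can be masked with vanishing flow. They include subexponential injections and sparse pulses of any height. We also show that the order $\eta^2$ cannot be improved.

Two earlier results are closest to ours. Griffioen, Weerakkody and Sinopoli \cite{Griffioen} bound an expected detection statistic by the attacker's estimation error, an idea that we also use. Their secret varies in time. Rangi, Khojasteh and Franceschetti \cite{Rangi} treat a fixed secret and an attacker who reads the inputs and simulates the plant with his current estimate. They express the divergence through the error of his learning algorithm. Our attacker cannot read the inputs, but his forgery is unrestricted and the optimum depends only on the system and the injection. To our knowledge, no exact least flow was previously known for a covert attacker with an imperfect model.

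Sections \ref{sec:system} and \ref{sec:attack} give the system and attack models. Sections \ref{sec:exact} to \ref{sec:stealthy} contain the results, and section \ref{sec:conclusion} concludes. The two longer proofs are in the appendices.

\section{System Model}\label{sec:system}
In normal operation the plant is
\begin{equation*}
x_{k+1}=Ax_k+\theta Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
with $x_k\in\R^n$, $u_k\in\R^p$ and $y_k\in\R^m$. The noises $w_k\sim\cN(0,Q)$ and $v_k\sim\cN(0,R)$ are IID, with $R\succ0$. The gain $\theta$ is a constant in a compact interval $\Theta\subset(0,\infty)$ of positive length. The defender knows $\theta$.

We assume that the filter Riccati equation has a stabilizing solution $P$ and that $x_0\sim\cN(\hat x_{0|-1},P)$. Put
\begin{equation*}
\cP=CPC^\top+R,\quad K=PC^\top\cP^{-1},\quad F=A(I-KC),
\end{equation*}
so that $F$ is Schur stable. The defender computes
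\begin{align*}
z_k&=\cP^{-1/2}(y_k-C\hat x_{k|k-1}),\\
\hat x_{k|k}&=\hat x_{k|k-1}+K\cP^{1/2}z_k,\\
\theta u_k&=L\hat x_{k|k}+\cQ^{1/2}\omega_k,\\
\hat x_{k+1|k}&=A\hat x_{k|k}+\theta Bu_k .
\end{align*}
Here $z_k$ is the normalized residue, $\omega_k\sim\cN(0,I)$ is a private IID sequence, and $\cQ\succ0$ is the watermark covariance. The variables $x_0,w,v,\omega$ are independent. As in \cite[Sec.~VII]{WSKD}, the controller matrix $\cA=(A+BL)(I-KC)$ is assumed Schur stable. The defender divides by $\theta$, so the states, outputs and applied inputs $\theta u_k$ do not depend on $\theta$ in normal operation.

Two stable, strictly causal transfer functions will be used:
\begin{align*}
W(\zeta)&=\cP^{-1/2}C(\zeta I-\cA)^{-1}B\cQ^{1/2}=\textstyle\sum_{j\ge1}W_j\zeta^{-j},\\
N(\zeta)&=\cP^{-1/2}C(\zeta I-F)^{-1}B=\textstyle\sum_{j\ge1}N_j\zeta^{-j}.
\end{align*}
Since $\cA=F+BL(I-KC)$, they are related by
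\begin{equation}\label{eq:NW}
N=W\cQ^{-1/2}M,
\end{equation}
where $M(\zeta)=I-L(I-KC)(\zeta I-F)^{-1}B$. Moreover, $\det M(\zeta)=\det(\zeta I-\cA)/\det(\zeta I-F)$.

Transfer functions act on sequences from zero initial conditions. We write $H^2$ for the series $\Psi=\sum_{j\ge0}\Psi_j\zeta^{-j}$ with real matrix coefficients and $\|\Psi\|_2^2=\sum_j\|\Psi_j\|_F^2<\infty$. We write $\|W\|_\infty$ for the peak gain of $W$ on the unit circle. With $\Sigma=\cA\Sigma\cA^\top+B\cQ B^\top$, the replay bound of \cite{WSKD} is
\begin{equation*}
\epsilon=\tfrac12\tr(\cP^{-1}C\Sigma C^\top)=\tfrac12\|W\|_2^2 .
\end{equation*}

\section{Attack Model}\label{sec:attack}
The attacker adds an injection $u_k^a$ to the command, ahead of the gain. He reads the true measurement $\bar y_k$ and reports a forgery $y_k$:
\begin{align*}
x_{k+1}&=Ax_k+\theta B(u_k+u_k^a)+w_k,\\
\bar y_k&=Cx_k+v_k,\qquad y_k=\bar y_k+d_k^a .
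\end{align*}

\begin{definition}
An admissible attack chooses $(u_k^a,d_k^a)$ as a measurable function of $(U,\bar y_{0:k})$. Here $U$ is a private random element independent of $(x_0,w,v,\omega)$. The functions and the law of $U$ may depend on $\Theta$, the detector and all parameters of section \ref{sec:system} other than $\theta$.
\end{definition}

Thus the attacker reads neither $u_k$ nor $\omega_k$. We use the information flow of \cite{WSKD}, averaged over the watermark.

\begin{definition}
The information flow $IF_T(\theta)$ is $1/(T+1)$ times the KL divergence $D_{KL}(\mathbb{P}^a\|\mathbb{P}^0)$, where $\mathbb{P}^a$ and $\mathbb{P}^0$ are the laws of $(\omega_{0:T},y_{0:T})$ under attack and in normal operation when the gain is $\theta$.
\end{definition}

Let $h=Nu^a$. Then $\theta h$ is the bias that the injection would leave in the residue if the sensors were untouched. Note that $h_0=0$ and that $h_k$ is determined at time $k-1$. The following lemma removes the feedback loop.

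\begin{lemma}\label{lem:reduce}
There is an IID $\cN(0,I)$ sequence $z^s$, independent of $(\omega,U)$, with the following property. Put
\begin{equation}\label{eq:reduced}
\xi=z^s+W\omega,\qquad \rho=\xi+\theta h,\qquad r=z+W\omega .
\end{equation}
Admissible attacks correspond, in a way that does not involve $\theta$, to rules that choose $(u_k^a,r_k)$ as a measurable function of $(U,\rho_{0:k})$. Furthermore,
\begin{equation}\label{eq:flow}
(T+1)IF_T(\theta)=\E\,D_{KL}\big(\mathrm{law}(z_{0:T}\mid\omega)\,\|\,\cN(0,I)\big).
\end{equation}
\end{lemma}
\begin{proof}
The error $e_k=x_k-\hat x_{k|k-1}$ satisfies
\begin{align*}
e_{k+1}&=Fe_k+w_k-AKv_k+\theta Bu_k^a-AKd_k^a,\\
z_k&=\cP^{-1/2}(Ce_k+v_k+d_k^a).
\end{align*}
Hence $z=z^s+\theta h+\mathcal{K}d^a$, where $z^s$ is the Kalman innovation without attack and
\begin{equation*}
\mathcal{K}(\zeta)=\cP^{-1/2}\big(I-C(\zeta I-F)^{-1}AK\big).
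\end{equation*}
This is the decomposition used in \cite[Sec.~VI]{WSKD}, and it gives $\rho=r-\mathcal{K}d^a$. Also,
\begin{equation*}
\hat x_{k+1|k}=\cA\hat x_{k|k-1}+(A+BL)Ky_k+B\cQ^{1/2}\omega_k .
\end{equation*}
So $r_k$ is $\cP^{-1/2}y_k$ plus an affine function of $y_{0:k-1}$. It follows that $\rho_k$ is $\cP^{-1/2}\bar y_k$ plus an affine function of $(y_{0:k-1},d^a_{0:k-1})$. Neither affine function involves $\theta$ or $\omega$. By induction on $k$, observing $\bar y_k$ is equivalent to observing $\rho_k$, and choosing $d_k^a$ is equivalent to choosing $r_k$. Given $\omega$, the map $y_{0:T}\mapsto z_{0:T}$ is a bijection, which proves \eqref{eq:flow}.
\end{proof}

The lemma shows that both secrets are needed. An attacker who knows $\theta$ reports $r=\rho-\theta h$, so that $z=z^s$. If there is no watermark, he reports fresh white noise as $r$. In either case the flow is zero for every injection. The first attack also shows that a positive lower bound must exempt some gains, because the attacker may guess $\theta$.

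\section{Information Flow of Exponential Injections}\label{sec:exact}
In this section $u_k^a=\lambda^kg$, with $\lambda$ real, $|\lambda|>1$ and $g\in\R^p\setminus\{0\}$. The forgery is arbitrary. Put $b=N(\lambda)g$. Then
\begin{equation}\label{eq:h}
h_k=\lambda^kb+\tilde h_k,\qquad \tilde h_k=-\textstyle\sum_{j>k}N_j\lambda^{k-j}g,
\end{equation}
and $\tilde h$ is square summable. The case $b=0$ is a zero dynamics attack, whose growing mode never reaches the residue.

For a square complex matrix $X$ with singular values $s_i$, let
\begin{equation*}
\phi(X)=\tfrac12\sum_{i:\,s_i>1}\big(s_i^2-1-2\log s_i\big).
\end{equation*}
This is a sum of one convex nondecreasing function over the singular values. It is therefore convex and unitarily invariant \cite{Bhatia}. For an $m\times m$ filter $\Psi\in H^2$, define
\begin{align}
\cJ(\Psi)&=\frac12\|(I-\Psi)W\|_2^2+\frac1{2\pi}\int_{-\pi}^{\pi}\phi\big(\Psi(e^{it})\big)\,dt,\nonumber\\
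V&=\inf\{\cJ(\Psi):\Psi\in H^2,\ \Psi(\lambda)b=0\}.\label{eq:V}
\end{align}
Since $W$ is bounded and $0\le\phi(X)\le\frac12\|X\|_F^2$, the convex functional $\cJ$ is continuous on $H^2$.

One may read $\Psi$ as a filter that the attacker applies to $\rho$. The constraint removes the growing mode whatever its amplitude. The first term of $\cJ$ charges for the distortion of the watermark, and the second for amplified noise. Attenuated noise is free because the attacker can replace it. Our main result is that no forgery does better than these filters.

\begin{theorem}\label{thm:exact}
Consider admissible attacks with $u_k^a=\lambda^kg$.
\begin{enumerate}
\item For every $\delta>0$ there are $c>0$ and $T_0$ such that, for every attack and all $T\ge T_0$,
\begin{equation*}
\mathrm{Leb}\{\theta\in\Theta: IF_T(\theta)\le V-\delta\}\le e^{-cT}.
\end{equation*}
In particular, every attack has $\liminf_T IF_T(\theta)\ge V$ for almost every $\theta\in\Theta$.
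\item For every $\delta>0$, some attack consisting of a linear filter and private Gaussian noise has
\begin{equation*}
\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}IF_T(\theta)\le V+\delta .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The value $V$ does not depend on $\Theta$. Knowing the gain in advance to any finite accuracy therefore does not lower the asymptotic flow. We next evaluate $V$.

\begin{corollary}\label{cor:value}
Let $\nu=\cQ^{-1/2}M(\lambda)g$, which is nonzero.
\begin{enumerate}
\item For every plant,
\begin{equation*}
\frac{(\lambda^2-1)\|b\|^2}{2\|\nu\|^2}\le V\le\epsilon,
\end{equation*}
and $V=0$ if and only if $b=0$.
\item If $n=1$ and $b\ne0$, then $V$ is given by \eqref{eq:scalar}.
\item If $p=1$, then $V=(\lambda-1)(\|W(1)\|^2+o(1))$ as $\lambda\downarrow1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The formula for $\det M$ shows that $\nu\neq0$. The choice $\Psi=0$ gives $V\le\epsilon$. If $b=0$, the choice $\Psi=I$ gives $V=0$. By Cauchy-Schwarz, every $q\in H^2$ satisfies
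\begin{equation}\label{eq:kernel}
\|q\|_2^2\ge(1-\lambda^{-2})\|q(\lambda)\|_F^2 .
\end{equation}
For feasible $\Psi$ take $q=\zeta(I-\Psi)W\nu$. By \eqref{eq:NW}, $W(\lambda)\nu=b$, so $q(\lambda)=\lambda b$. This proves part 1.

If $n=1$, then $W=W_1/(\zeta-\cA)$ and $2\epsilon=\|W_1\|_F^2/(1-\cA^2)$. The range of $W_1$ is spanned by $b$, so feasibility gives $\Psi(\lambda)W(\lambda)=0$. Applying \eqref{eq:kernel} to $q=\zeta(I-\Psi)W$ shows that $V$ is at least \eqref{eq:scalar}. For the reverse inequality take
\begin{equation}\label{eq:opt}
\Psi(\zeta)=\chi\,\frac{\zeta-\lambda}{\lambda\zeta-1}\,I
\end{equation}
with $\chi=(1-\cA\lambda)/(\lambda-\cA)$. Its singular values on the unit circle equal $|\chi|<1$, so the $\phi$ term vanishes. Moreover,
\begin{equation*}
(I-\Psi)W=\frac{(\lambda^2-1)W_1}{(\lambda-\cA)(\lambda\zeta-1)}.
\end{equation*}
Half its squared norm is \eqref{eq:scalar}.

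If $p=1$, part 1 gives $V\ge\frac12(\lambda^2-1)\|W(\lambda)\|^2$. The filter \eqref{eq:opt} with $\chi=1/\lambda$ gives
\begin{equation*}
V\le\frac{1-\lambda^{-2}}{4\pi}\int_{-\pi}^{\pi}\frac{\lambda^2-1}{|\lambda e^{it}-1|^2}\,\|W(e^{it})\|^2dt .
\end{equation*}
The fraction in the integrand is a Poisson kernel, which concentrates at $t=0$ as $\lambda\downarrow1$. Part 3 follows.
\end{proof}

Part 3 matters for design. The analysis of replay in \cite{WSKD} supports maximizing $\epsilon$, which is an average over all frequencies. Against a slowly growing injection with $\lambda>1$, only the watermark response at frequency zero counts to first order.

\section{Active Detection of Arbitrary Injections}\label{sec:active}
We now allow every admissible attack. The injection may be random and may react to the measurements.

\begin{definition}
The visible energy and the exposure of an injection are
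\begin{equation*}
\cE_k=1+\sum_{j=0}^k\|h_j\|^2,\qquad \Lambda_T=\sum_{k=0}^T\frac{\|h_k\|^2}{\cE_k}.
\end{equation*}
\end{definition}

Each term of $\Lambda_T$ is the fraction of the visible energy that is new at that step. Such sums are familiar from stochastic regression \cite{LaiWei}. For the injection of section \ref{sec:exact} with $b\ne0$, we have $\Lambda_T/T\to1-\lambda^{-2}$.

Our detector is a windowed variant of the dynamic watermarking tests of Satchidanandan and Kumar \cite{SK}. For $k\ge n$ and $1\le j\le n$, let
\begin{equation*}
s_{k,j}=\omega_{k-j}-\sum_{i=1}^jW_i^\top z_{k-j+i}.
\end{equation*}
In normal operation $s_{k,j}\sim\cN(0,\Omega_j)$, where $\Omega_j=I+\sum_{i\le j}W_i^\top W_i$. The defender raises an alarm when
\begin{equation*}
G_T=\frac1{T+1}\sum_{k=n}^T\sum_{j=1}^n\big(\|s_{k,j}\|^2-\tr\Omega_j\big)
\end{equation*}
exceeds a threshold. The statistic uses no knowledge of the attack. We write $\Pr_\theta$ for probability under attack with gain $\theta$.

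\begin{theorem}\label{thm:detect}
There are constants $\kappa\in(0,1]$ and $c_0,C_0>0$, depending only on the system and $\Theta$, such that the following hold for $T\ge n$ and $0<\tau\le1$.
\begin{enumerate}
\item In normal operation, $\Pr(G_T>\tau)\le e^{-c_0\tau^2T}$.
\item Under every admissible attack,
\begin{equation*}
\int_\Theta{\Pr}_\theta\Big(G_T\le\kappa\frac{\Lambda_T-n}{T+1}-\tau\Big)d\theta\le C_0e^{-c_0\tau^2T}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:detect}.
\end{proof}

\begin{corollary}\label{cor:flow}
Let $c_1=c_0\kappa^2/4$ and fix an admissible attack. For almost every $\theta\in\Theta$ and every $\eta\in(0,1]$, as $T\to\infty$,
\begin{gather}
{\Pr}_\theta(\Lambda_T\ge\eta T,\ G_T\le\kappa\eta/2)\to0,\label{eq:miss}\\
IF_T(\theta)\ge c_1\eta^2\,{\Pr}_\theta(\Lambda_T\ge\eta T)-o(1).\label{eq:quad}
\end{gather}
\end{corollary}
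\begin{proof}
For each rational $\tau$, the bound in part 2 is summable in $T$. Its integrand thus tends to zero for almost every $\theta$. Taking $\tau<\kappa\eta/2$ gives \eqref{eq:miss}. Let $\alpha_T$ and $\beta_T$ be the false alarm and detection probabilities at threshold $\kappa\eta/2$. Data processing gives
\begin{equation*}
(T+1)IF_T\ge\beta_T\log(1/\alpha_T)-\log2 .
\end{equation*}
Now use part 1 for $\alpha_T$ and \eqref{eq:miss} for $\beta_T$.
\end{proof}

Exposure is closely tied to growth, since its $k$th term is $1-\cE_{k-1}/\cE_k$. Suppose that, almost surely, $\cE_k\le\mu\cE_{k-1}$ for all large $k$ and $\liminf_T T^{-1}\log\cE_T\ge\gamma$, for constants $\mu>1$ and $\gamma>0$. Concavity of $1-e^{-x}$ on $[0,\log\mu]$ gives
\begin{equation*}
\liminf_{T\to\infty}\frac{\Lambda_T}{T}\ge\gamma\,\frac{1-1/\mu}{\log\mu}.
\end{equation*}
Corollary \ref{cor:flow} applies with any smaller $\eta$. For almost every gain, such an attack generates a positive flow and is detected with probability tending to one, while false alarms decay exponentially.

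\section{Stealthy Injections}\label{sec:stealthy}
We next show that exposure is also necessary for a positive flow. Put
\begin{equation*}
C_1=\max\{\max_{\theta\in\Theta}\theta^2,\ 1+\|W\|_\infty^2\}.
\end{equation*}

\begin{theorem}\label{thm:mask}
Suppose the injection does not depend on the measurements. Then there is a forgery such that, for all $T$ and all $\theta\in\Theta$,
\begin{equation*}
(T+1)IF_T(\theta)\le\max\{C_1,2\epsilon\}\;\E\Lambda_T .
\end{equation*}
\end{theorem}
\begin{proof}
By convexity of the divergence, we may condition on the injection. Let $\hat\theta_k=\cE_k^{-1}\sum_{j\le k}h_j^\top\rho_j$, with $\hat\theta_{-1}=0$ and $\cE_{-1}=1$. Then
\begin{equation*}
\theta-\hat\theta_k=\cE_k^{-1}\Big(\theta-\sum_{j\le k}h_j^\top\xi_j\Big).
\end{equation*}
The covariance of $\xi_{0:k}$ is at most $(1+\|W\|_\infty^2)I$, so
\begin{equation}\label{eq:ridge}
\E(\theta-\hat\theta_k)^2\le C_1/\cE_k .
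\end{equation}

Write $\ell_k=\|h_k\|^2/\cE_k$. If $\ell_k\le\frac12$, the attacker reports $r_k=\rho_k-\hat\theta_{k-1}h_k$. Otherwise he reports a fresh $\cN(0,I)$ vector. Given $\omega$, $z^s_{0:k-1}$ and the earlier fresh vectors, the residue $z_k$ is $\cN(a_k,I)$ for some $a_k$.

In the first case $a_k=(\theta-\hat\theta_{k-1})h_k$, and \eqref{eq:ridge} gives $\E\|a_k\|^2\le C_1\ell_k/(1-\ell_k)\le2C_1\ell_k$. In the second case $a_k=-(W\omega)_k$, and $\E\|a_k\|^2\le2\epsilon\le4\epsilon\ell_k$. The chain rule and convexity bound \eqref{eq:flow} by $\frac12\sum_k\E\|a_k\|^2$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
For a deterministic injection, the following are equivalent.
\begin{enumerate}
\item $\Lambda_T/T\to0$.
\item Some forgery has $IF_T(\theta)\to0$ uniformly on $\Theta$.
\item Some forgery has $IF_T(\theta)\to0$ on a set of gains of positive measure.
\end{enumerate}
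\end{corollary}
\begin{proof}
Theorem \ref{thm:mask} shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, then $\Lambda_T\ge\eta T$ infinitely often for some $\eta\in(0,1]$, and \eqref{eq:quad} rules out 3.
\end{proof}

Two classes of injections satisfy condition 1. Since $\Lambda_T\le\log\cE_T$, it holds whenever the visible energy is subexponential. It also holds when $u_k^a\ne0$ only on a set of times of density zero, whatever the heights of these pulses. Indeed, between pulses $h$ is a free response $\cP^{-1/2}CF^ie$. Its total energy is at most a constant times the energy of its first $n$ samples, because these two quadratic forms in $e$ have the same kernel. Each pulse therefore adds a bounded amount to $\Lambda_T$. Thus neither growth hypothesis at the end of section \ref{sec:active} can be dropped.

In \eqref{eq:scalar} the flow is of order $\eta=1-\lambda^{-2}$ for small $\eta$, whereas \eqref{eq:quad} is of order $\eta^2$. This difference is real. An attacker can reach the smaller order by randomizing the injection.

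\begin{theorem}\label{thm:signs}
Let $n=m=p=1$, $CB\ne0$ and $0<\eta<1$. Some admissible attack has $\Lambda_T/T\to\eta$ surely and
\begin{equation*}
\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}IF_T(\theta)\le\frac{3C_1^2\eta^2}{2(1-\eta)^2}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\lambda=(1-\eta)^{-1/2}$. For $k\ge1$ take $h_k=\pm\lambda^k$ with private independent fair signs. The injection $u_k^a=(h_{k+1}-Fh_k)/N_1$ produces this sequence, and $\Lambda_T/T\to\eta$. The attacker always reports $r_k=\rho_k-\hat\theta_{k-1}h_k$.

Given $\omega$, $z^s_{0:k-1}$ and the signs before time $k$, the residue $z_k$ is an equal mixture of $\cN(a_k,1)$ and $\cN(-a_k,1)$, where $a_k=(\theta-\hat\theta_{k-1})\lambda^k$. Its likelihood ratio with respect to $\cN(0,1)$ has second moment $\cosh(a_k^2)$. By Jensen's inequality its divergence is at most $\log\cosh(a_k^2)\le a_k^4/2$. Given the signs, $a_k$ is Gaussian, so \eqref{eq:ridge} gives
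\begin{equation*}
\E a_k^4\le3\big(C_1\lambda^{2k}/\cE_{k-1}\big)^2\to3C_1^2(\lambda^2-1)^2 .
\end{equation*}
Since $\lambda^2-1=\eta/(1-\eta)$, the chain rule and convexity complete the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A fixed secret gain extends the watermarking guarantee of \cite{WSKD} to covert attackers who cannot read the control inputs. For real exponential injections, the constant $\epsilon$ is replaced by the exact value \eqref{eq:V}, for almost every gain. For general deterministic injections, a nonvanishing flow is forced precisely when the exposure is not sublinear. The results treat the gain as a real number, and give no positive lower bound for a gain drawn from a known finite list. They also do not restrict damage that leaves $h$ small, such as that of zero dynamics attacks or attacks on the sensors alone. The best constant in \eqref{eq:quad} remains open.

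\appendices

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
For part 1 we may assume $b\ne0$, since otherwise $V=0$. We place a prior on the gains at which the attack does too well, in the manner of lower bounds for universal coding \cite{Rissanen,MerhavFeder}. We then pass from a time varying linear map to a stationary one by averaging. A similar passage, and first order filters like \eqref{eq:opt}, appear in the theory of Gaussian feedback capacity \cite{Kim}.

The model \eqref{eq:reduced} makes sense for every real $\theta$. Let $\pi_0=\cN(0,1)$ and
\begin{equation*}
S_k=\lambda^{-k}\sum_{j\le k}h_j^\top z_j^s .
\end{equation*}
The next lemma says that the attacker can hardly correlate his report with this component of the noise.

\begin{lemma}\label{lem:score}
There is a constant $C_2$ with the following property. If $\theta$ has any law $\pi$ on $\Theta$ and is independent of $(z^s,\omega)$, then
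\begin{equation*}
\sum_{k\ge0}\E\big(\E[S_k\mid\rho_{0:k}]\big)^2\le C_2\big(1+D_{KL}(\pi\|\pi_0)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Assume that the right side is finite. Let $\Xi_k$ be the covariance of $\xi_{0:k}$, and put
\begin{equation*}
J_k=h_{0:k}^\top\Xi_k^{-1}h_{0:k},\qquad Y_k=h_{0:k}^\top\Xi_k^{-1}\rho_{0:k}.
\end{equation*}
We have $I\preceq\Xi_k\preceq(1+\|W\|_\infty^2)I$. By \eqref{eq:h}, the ratio $(1+J_k)/\lambda^{2k}$ is bounded above and away from zero. Fix $l$ such that $\Delta_k=J_{k+l}-J_k\ge1+J_k$ for all $k$. Causal whitening of $\xi$ shows that, given $\theta$ and $\rho_{0:k}$,
\begin{equation*}
Y_{k+l}-Y_k\sim\cN(\theta\Delta_k,\Delta_k).
\end{equation*}

Let $\theta_k$ be the posterior mean of $\theta$ given $\rho_{0:k}$ under $\pi$. Under $\pi_0$ the posterior is Gaussian, with mean $\theta_k^0=Y_k/(1+J_k)$ and variance $1/(1+J_k)$. Given $\rho_{0:k}$, the increment $Y_{k+l}-Y_k$ thus has mean $\theta_k\Delta_k$ under $\pi$. Under $\pi_0$ it is Gaussian with mean $\theta_k^0\Delta_k$ and variance at most $2\Delta_k^2/(1+J_k)$.

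Let $D_k$ be the divergence of the law of $\rho_{0:k}$ under $\pi$ from its law under $\pi_0$. The divergence of any law from a scalar Gaussian is at least the squared difference of the means divided by twice the Gaussian variance. The chain rule and data processing therefore give
\begin{equation}\label{eq:increment}
D_{k+l}-D_k\ge\tfrac14(1+J_k)\,\E(\theta_k-\theta_k^0)^2 ,
\end{equation}
with the expectation under $\pi$. The sequence $D_k$ is nondecreasing and at most $D_{KL}(\pi\|\pi_0)$. The left sides of \eqref{eq:increment} thus sum to at most $l\,D_{KL}(\pi\|\pi_0)$.

Finally, $\E[z^s_{0:k}\mid\xi_{0:k}]=\Xi_k^{-1}\xi_{0:k}$. Conditioning first on $(\theta,\rho_{0:k})$ gives
\begin{align*}
\E[S_k\mid\rho_{0:k}]&=\lambda^{-k}(Y_k-J_k\theta_k)\\
&=\lambda^{-k}\big((1+J_k)(\theta_k^0-\theta_k)+\theta_k\big).
\end{align*}
Square this, use $\theta_k\in\Theta$ and $1+J_k=O(\lambda^{2k})$, and sum with the help of \eqref{eq:increment}.
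\end{proof}

\subsection{The lower bound}
Suppose the measure bound fails for some $\delta$. Then along a sequence $T\to\infty$ there are attacks, and subsets of $\Theta$ of measure $e^{-o(T)}$, on which $IF_T(\theta)\le V-\delta$. For each such $T$, draw $\theta$ uniformly from the subset, independently of $(z^s,\omega,U)$. This prior satisfies $D_{KL}(\pi\|\pi_0)=o(T)$.

Stack all sequences over times $0,\dots,T$, and let $\bW$ be the block Toeplitz matrix of $W$. By \eqref{eq:flow} and convexity,
\begin{align}
D&:=\E\,D_{KL}\big(\mathrm{law}(r\mid\omega)\,\|\,\cN(\bW\omega,I)\big)\nonumber\\
&\le(T+1)(V-\delta).\label{eq:assume}
\end{align}
The variational formula for the divergence gives
\begin{equation*}
\tfrac14\E\|r-\bW\omega\|^2\le D+\tfrac12m(T+1)\log2 .
\end{equation*}
Hence $\E\|r\|^2=O(T)$.

\emph{Step 1: the linear part of the attack.}
Let $X=\E[r(z^s)^\top]$. By causality $X$ is block lower triangular. Also $\|X\|_F^2\le\E\|r\|^2=O(T)$. The Gaussian vector $\omega-\bW^\top z^s$ is uncorrelated with $\xi$. It is therefore independent of $(\xi,\theta,U)$, and hence of $r$. This gives $\E[r\omega^\top]=X\bW$.

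Let $\Gamma$ be the second moment matrix of $r-X\bW\omega$. This vector is orthogonal to $\omega$ and has cross moment $X$ with $z^s$. Consequently $\Gamma\succeq XX^\top$ and
\begin{equation*}
\E\|r-\bW\omega\|^2=\|(I-X)\bW\|_F^2+\tr\Gamma .
\end{equation*}
The conditional differential entropy of $r$ given $\omega$ is at most $\frac12\log\det(2\pi e\Gamma)$. It follows that
\begin{align}
D&\ge\tfrac12\|(I-X)\bW\|_F^2+\tfrac12\tr(\Gamma-I-\log\Gamma)\nonumber\\
&\ge\tfrac12\|(I-X)\bW\|_F^2+\phi(X).\label{eq:finite}
\end{align}
For the last line, the ordered eigenvalues of $\Gamma$ dominate those of $XX^\top$, and $x-1-\log x$ is nonnegative on $(0,\infty)$ and increasing on $[1,\infty)$.

\emph{Step 2: a limiting filter.}
Average the diagonals of $X$:
\begin{equation*}
\Psi^{(T)}(\zeta)=\frac1{T+1}\sum_{k=0}^T\sum_{j=0}^kX_{k,k-j}\,\zeta^{-j}.
\end{equation*}
Then $\|\Psi^{(T)}\|_2^2\le\|X\|_F^2/(T+1)=O(1)$. Pass to a subsequence on which $\Psi^{(T)}$ converges weakly to some $\Psi\in H^2$.

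\emph{Step 3: the filter is feasible.}
The report $r_k$ is a function of $(U,\rho_{0:k})$, and $U$ is independent of $(\rho,z^s)$. Thus
\begin{equation*}
\lambda^{-k}\sum_{j\le k}X_{k,j}h_j=\E[r_kS_k]=\E\big[r_k\,\E[S_k\mid\rho_{0:k}]\big].
\end{equation*}
By Cauchy-Schwarz and Lemma \ref{lem:score}, the sum over $k\le T$ has norm $O(\sqrt T)\,o(\sqrt T)=o(T)$. Substitute \eqref{eq:h} on the left. The terms $\lambda^jb$ contribute $(T+1)\Psi^{(T)}(\lambda)b$. The terms $\tilde h_j$ contribute $O(\|X\|_F)=O(\sqrt T)$, since $\tilde h$ and $(\lambda^{-k})$ are square summable. So $\Psi^{(T)}(\lambda)b\to0$. Evaluation at $\lambda$ is weakly continuous by \eqref{eq:kernel}, and therefore $\Psi(\lambda)b=0$.

\emph{Step 4: the cost of the filter.}
For $k\ge j$, the $(k,k-j)$ block of $(I-X)\bW$ is
\begin{equation*}
W_j-\sum_{i=0}^jX_{k,k-i}W_{j-i},\qquad W_0=0 .
\end{equation*}
Fix $j$, sum over $j\le k\le T$ and divide by $T+1$. The result tends to the $j$th coefficient of $(I-\Psi)W$, because the finitely many missing blocks of $X$ are each $O(\sqrt T)$. Cauchy-Schwarz on each diagonal and Fatou's lemma in $j$ give
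\begin{equation}\label{eq:first}
\liminf\frac{\|(I-X)\bW\|_F^2}{T+1}\ge\|(I-\Psi)W\|_2^2 .
\end{equation}

Let $\Phi_t$ be the block column with entries $(T+1)^{-1/2}e^{ikt}I_m$, for $0\le k\le T$. Then $\Phi_t^*X\Phi_t=\Psi^{(T)}(e^{it})$. For any $t$, the columns $\Phi_{t_j}$ with $t_j=t+2\pi j/(T+1)$, $0\le j\le T$, form a unitary matrix. The block diagonal part of a matrix is an average of unitary conjugates of it. Convexity and unitary invariance thus give
\begin{equation*}
\phi(X)\ge\sum_{j=0}^T\phi\big(\Psi^{(T)}(e^{it_j})\big).
\end{equation*}
Average over $t$. The integral term of $\cJ$ is convex and continuous, hence weakly lower semicontinuous. So
\begin{equation}\label{eq:second}
\liminf\frac{\phi(X)}{T+1}\ge\frac1{2\pi}\int_{-\pi}^{\pi}\phi\big(\Psi(e^{it})\big)dt .
\end{equation}

Combining \eqref{eq:assume} to \eqref{eq:second} gives $V-\delta\ge\cJ(\Psi)\ge V$, a contradiction. This proves the measure bound. The almost everywhere statement follows from the Borel-Cantelli lemma with $\delta=1,\frac12,\frac13,\dots$

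\subsection{The matching attack}
Feasible polynomials in $\zeta^{-1}$ are dense in the feasible set of \eqref{eq:V}. To see this, truncate a feasible series to $\Psi'$ and, if $b\ne0$, subtract the constant $\Psi'(\lambda)bb^\top/\|b\|^2$, which tends to zero. We may therefore choose a feasible polynomial $\Psi$ with $\cJ(\Psi)\le V+\delta/2$.

Fix $\delta'>0$. Let $v'$ be a private stationary Gaussian process with spectral density $(I-\Psi\Psi^*)_++\delta'I$, where $(\cdot)_+$ is the positive part. The attacker reports $r=\Psi\rho+v'$. He initializes the filter by using private IID $\cN(0,I)$ vectors for $\rho_k$ at negative times.

Given $\omega$, the residue is Gaussian with mean
\begin{equation*}
(\Psi-I)W\omega+\theta\Psi h .
\end{equation*}
By \eqref{eq:h} and feasibility, $\Psi h$ is square summable. The covariance of the residue is block Toeplitz with continuous symbol
\begin{equation*}
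\mathcal{S}=\Psi\Psi^*+(I-\Psi\Psi^*)_++\delta'I .
\end{equation*}
Its eigenvalues are $\max\{s_i^2,1\}+\delta'$, where $s_i$ are the singular values of $\Psi(e^{it})$.

For a continuous positive definite symbol, Szeg\H{o}'s theorem states that the log determinant of the covariance, divided by $T+1$, tends to $\frac1{2\pi}\int\log\det\mathcal{S}\,dt$ \cite{Toeplitz}. The formula for the divergence between Gaussians now shows that, uniformly on $\Theta$, $IF_T(\theta)$ tends to
\begin{equation*}
\frac12\|(I-\Psi)W\|_2^2+\frac1{4\pi}\int_{-\pi}^{\pi}\tr(\mathcal{S}-I-\log\mathcal{S})\,dt .
\end{equation*}
This tends to $\cJ(\Psi)$ as $\delta'\to0$, which proves part 2.

\section{Proof of Theorem \ref{thm:detect}}\label{app:detect}
In normal operation, $(T+1)G_T$ is a centered quadratic form in at most $(m+p)(T+1)$ independent standard Gaussians. Its matrix is positive semidefinite. Each variable enters a bounded number of the $s_{k,j}$, so the norm of this matrix is at most a constant $C_3$. Hence, for $0\le t\le1/(4C_3)$,
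\begin{equation*}
\log\E e^{t(T+1)G_T}\le2t^2C_3^2(m+p)(T+1).
\end{equation*}
The Chernoff bound gives part 1.

For part 2, draw $\theta$ from $\pi_0=\cN(0,1)$ in the model \eqref{eq:reduced}. The density of $\pi_0$ is bounded below on $\Theta$, so it suffices to bound the probability under this prior. For $k\ge n$, let $\cG_k$ be the $\sigma$-field generated by $U$, $\rho_{0:k}$ and $\omega_{0:k-n-1}$.

\emph{Step 1: the posterior of the gain.}
Fix $U$ and $\omega_{0:k-n-1}$. Then $\xi_{0:k}$ has a Gaussian density $f$ with covariance at least $I$. Since $h_j$ depends only on $\rho_{0:j-1}$, the map from $\xi_{0:k}$ to $\rho_{0:k}$ is triangular and preserves Lebesgue measure. The likelihood of $\theta$ is therefore $f(\rho_{0:k}-\theta h_{0:k})$. Its negative logarithm is quadratic in $\theta$, with second derivative at most $\|h_{0:k}\|^2$. Given $\cG_k$, the gain is thus Gaussian with variance at least $1/\cE_k$.

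\emph{Step 2: the conditional law of the statistic.}
Put
\begin{align*}
\sigma_{k,j}&=\omega_{k-j}-\sum_{i=1}^jW_i^\top z^s_{k-j+i},\\
f_{k,j}&=\sum_{i=1}^jW_i^\top h_{k-j+i}.
\end{align*}
By \eqref{eq:reduced}, $z=z^s+(r-\rho)+\theta h$. Hence $s_{k,j}$ equals $\sigma_{k,j}-\theta f_{k,j}$ plus a $\cG_k$-measurable vector.

For $k-j<t\le k$, the two parts of $\sigma_{k,j}$ have cross moments $W_{t-k+j}^\top$ and $-W_{t-k+j}^\top$ with $\xi_t$. For $t\le k-j$ both cross moments vanish. So $\sigma_{k,j}$ is uncorrelated with $\xi_{0:k}$. It is also uncorrelated with $\omega_{0:k-n-1}$. By joint Gaussianity it is independent of $(\theta,\cG_k)$. With Step 1, this shows that $s_{k,j}$ is Gaussian given $\cG_k$, with covariance at least
\begin{equation*}
\Gamma_{k,j}=\Omega_j+f_{k,j}f_{k,j}^\top/\cE_k .
\end{equation*}
These matrices are uniformly bounded, since $\|f_{k,j}\|^2\le\|W\|_2^2\,\cE_k$.

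\emph{Step 3: concentration.}
A Gaussian vector $s$ with any mean and covariance at least $\Gamma$ satisfies $\E e^{-t\|s\|^2/2}\le\det(I+t\Gamma)^{-1/2}$ for $t>0$. Let $Z_{k,j}=\|s_{k,j}\|^2-\tr\Gamma_{k,j}$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain a constant $C_4$ with
\begin{equation*}
\E\big[e^{-tZ_{k,j}/2}\mid\cG_k\big]\le e^{C_4t^2}.
\end{equation*}
The variable $Z_{k,j}$ is a function of $\omega_{0:k-1}$, $r_{0:k}$ and $h_{0:k}$. It is therefore $\cG_{k+n}$-measurable, and the last bound can be iterated for fixed $j$ along each residue class of $k$ modulo $n$. A Chernoff bound for each of these $n^2$ sums gives
\begin{equation}\label{eq:conc}
\Pr\Big(\sum_{k,j}Z_{k,j}\le-\tau(T+1)\Big)\le n^2e^{-\tau^2T/(16C_4n^4)} .
\end{equation}

\emph{Step 4: the drift dominates the exposure.}
By \eqref{eq:NW} and the Cayley-Hamilton theorem, $h_k$ lies in the sum of the ranges of $W_1,\dots,W_n$. So there is $\kappa\in(0,1]$, depending only on $W$, with
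\begin{equation*}
\sum_{j=1}^n\|W_j^\top h_k\|^2\ge4\kappa\|h_k\|^2 .
\end{equation*}
For $k>n$ we have $W_j^\top h_k=f_{k,j}-f_{k-1,j-1}$, where $f_{k-1,0}=0$. Since $\cE_{k-1}\le\cE_k$,
\begin{equation*}
4\kappa\frac{\|h_k\|^2}{\cE_k}\le2\sum_{j=1}^n\Big(\frac{\|f_{k,j}\|^2}{\cE_k}+\frac{\|f_{k-1,j}\|^2}{\cE_{k-1}}\Big).
\end{equation*}
Sum over $n<k\le T$ and use $\Lambda_n\le n$. This gives
\begin{align*}
(T+1)G_T&=\sum_{k,j}Z_{k,j}+\sum_{k,j}\frac{\|f_{k,j}\|^2}{\cE_k}\\
&\ge\sum_{k,j}Z_{k,j}+\kappa(\Lambda_T-n).
\end{align*}
Together with \eqref{eq:conc}, this proves part 2.

\end{document}
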